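# Almost sure limits of the maximum likelihood estimator and a de Finetti theorem for weighted graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum entropy model on graphs with continuous weights, the edges are independent and the degree sequence is sufficient. The existing asymptotic theory for the maximum likelihood estimator (MLE) assumes this independence and restricts the growth of the parameters. In this paper, we remove both assumptions. For every infinite weighted random graph whose finite sections have densities depending only on the degrees, we prove that the MLE converges almost surely and that its limit determines the conditional law of the graph. This identifies the extreme laws with the whole natural parameter space. If the Fisher information diverges, the extreme law is the maximum entropy model. Otherwise it is a new law with dependent edges, under which the likelihood equations hold exactly. For polynomially growing parameters in the second regime, the MLE is asymptotically normal about its limit. The covariance is the inverse *square* of the Fisher information, and the rate can exceed $n^{1/2}$.

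## 1 Introduction

Weighted networks, such as the timing differences between pairs of neurons, are often summarized by the total weight at each vertex. The maximum entropy models of Hillar and Wibisono (2013) formalize the assumption that this summary loses nothing. They assign one parameter to each vertex and extend the $\beta$-model of Chatterjee, Diaconis and Sly (2011) to weighted edges.

The sample is a single graph, and the number of parameters grows with it. For continuous weights, let $L_n$ and $M_n$ be the smallest and largest of the sums $\theta_i+\theta_j$. Hillar and Wibisono (2013) proved consistency of the MLE when $M_n^2/L_n=o\{(n/\log n)^{1/2}\}$. Yan, Zhao and Qin (2015), building on Yan and Xu (2013), proved asymptotic normality when $M_n/L_n=o\{n^{1/16}/(\log n)^{1/8}\}$. Extensions to directed graphs and covariates use conditions of the same kind (Yan, Leng and Zhu, 2016; Wang, Zhang and Yan, 2022). In their closing discussion, Yan, Zhao and Qin attribute the success of the MLE partly to diverging Fisher information and to independent edges, and relate independence to projectivity (Shalizi and Rinaldo, 2013). This raises two questions. Does a projective model with sufficient degrees have to be built from independent edges? What does the MLE do when nothing else is assumed?

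The first question asks for an extremal family in the sense of Diaconis and Freedman (1984) and Lauritzen (1988). For a positive sequence with its sum as the sufficient statistic, the answer is a mixture of independent exponential variables (Diaconis and Freedman, 1987). Barber et al. (2024) treat weighted exchangeable sequences. The closest results for arrays are those of Lauritzen (2003, 2008), who obtained random Rasch models and $\beta$-models from *exchangeable binary* arrays; see also Lauritzen, Rinaldo and Sadeghi (2018). Finite matrices with given margins have been compared with the maximum entropy model when its parameters are bounded (Barvinok and Hartigan, 2010; Lyu and Mukherjee, 2024).

We answer both questions for continuous weights, without exchangeability or bounds on the parameters. The proofs follow the ergodic method (Olshanski and Vershik, 1996) and have two main steps. The first compares the uniform law on graphs with given degrees to the fitted model, with constants valid for every degree sequence. It uses switchings (McKay, 1985), a pair of opposite deformations (Pfister, 1981) and weighted estimates in the manner of Combes and Thomas (1973). The second transports one such uniform law to another along a vector field of nearly constant divergence. This field is an infinitesimal form of the rescaling used in conditional Monte Carlo (Lindqvist and Taraldsen, 2005).

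Section 2 states the limit theorems. Section 3 illustrates them with an example, and Section 4 gives a summary and discussion. The proofs are in Appendices A–D.

## 2 Limit theorems

Let $\mathbf a=(a_{ij})$ be positive weights on the pairs of vertices $1,2,\dots$. Let $\mathbf d^{(n)}$ be the degree sequence of the subgraph on $[n]=\{1,\dots,n\}$. For an edge $e=\{i,j\}$ and a vector $u$ indexed by vertices, write $u_e=u_i+u_j$ and $|e|=i\vee j$. Sums over the edges at a vertex omit the diagonal. The natural parameter space is
$$\Theta=\{\theta\in\mathbb R^{\mathbb N}:\theta_e>0\text{ for all }e\},$$
and $\Theta_n$ is its analogue on $[n]$. Under the maximum entropy model $P_\theta$, the $a_e$ are independent exponential variables with means $\mu_e=1/\theta_e$.

Let $\mathbf x_e$ be the indicator vector of the endpoints of $e$. On $[n]$, the expected degree sequence and the Fisher information matrix are
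$$\mathbf d^{(n)}(\theta)=\sum_{e\subset[n]}\mu_e\mathbf x_e,\qquad V_n=\sum_{e\subset[n]}\mu_e^2\mathbf x_e\mathbf x_e^T .$$
For $n\ge3$, the first map is a diffeomorphism from $\Theta_n$ onto the set $\mathcal D_n$ of degree sequences of positive weights (Hillar and Wibisono, 2013). The MLE $\hat\theta^{(n)}$ is the solution of $\mathbf d^{(n)}(\hat\theta^{(n)})=\mathbf d^{(n)}$. For $\mathbf d\in\mathcal D_n$, let $U_{\mathbf d}$ be the uniform law on the polytope of weighted graphs with degrees $\mathbf d$.

We call a law $P$ of $\mathbf a$ *degree sufficient* if, for every $n$, the weights on $[n]$ have a density that depends only on $\mathbf d^{(n)}$. Equivalently, each finite induced subgraph is uniform on its polytope, given its degrees and all other weights. (The latter property implies that densities exist, because each weight on $[n]$ can be varied along a 4-cycle through $n+1$ and $n+2$.) The class is therefore convex and does not depend on the labelling. Since $U_{\mathbf d}$ is continuous in $\mathbf d$, the class contains every weak limit of laws $U_{\mathbf d_n}$, $\mathbf d_n\in\mathcal D_n$, under which the weights are positive.

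### 2.1 Arbitrary degree sufficient laws

**Theorem 1.** *For every $\theta\in\Theta$, the weak limit $Q_\theta=\lim_n U_{\mathbf d^{(n)}(\theta)}$ exists. Moreover:*

(a) *Under every degree sufficient law, $\hat\theta^{(n)}$ converges coordinatewise, almost surely, to some $\hat\theta^\infty\in\Theta$. Given $\hat\theta^\infty=\theta$, the graph has law $Q_\theta$.*

(b) *The map $\theta\mapsto Q_\theta$ is a bijection from $\Theta$ onto the extreme degree sufficient laws, and $\hat\theta^\infty=\theta$ almost surely under $Q_\theta$.*

Thus every degree sufficient law is a unique mixture of the $Q_\theta$, and the mixing distribution is the law of the limit of the MLE.

### 2.2 Infinite and finite information

Let $I(\theta)=\sum_{j\ge2}(\theta_1+\theta_j)^{-2}$ be the total information on $\theta_1$. It is finite if and only if $\sum_j(1+|\theta_j|)^{-2}<\infty$, so the choice of vertex does not matter.

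**Theorem 2.** (a) *If $I(\theta)=\infty$, then $Q_\theta=P_\theta$. In particular, the MLE is strongly consistent under $P_\theta$.*

(b) *If $I(\theta)<\infty$, then under $Q_\theta$, with convergence in $L^2$,*
$$\sum_{j\ne i}\Big(a_{ij}-\frac1{\theta_i+\theta_j}\Big)=0\qquad\text{for every }i.\tag{1}$$
*Under $P_\theta$, the law of $\hat\theta^\infty$ has no atoms.*

(c) *A degree sufficient law is a mixture of maximum entropy models with infinite information if and only if $\sum_ja_{1j}^2=\infty$ almost surely.*

Theorems 1 and 2 are proved in Appendix C.

### 2.3 Asymptotic normality under finite information

**Theorem 3.** *Let $\theta\in\Theta$, and suppose that $\theta_j/j^\rho$ is bounded away from $0$ and $\infty$ for large $j$, where $\rho>1/2$. Put $\tau_n^2=\sum_{j>n}\theta_j^{-2}$ and fix $r\ge1$. The upper left $r\times r$ block of $V_n^{-2}$ converges to a positive definite matrix $\Sigma(\theta)$. Moreover:*

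(a) *Under $Q_\theta$, the vector $\tau_n^{-1}(\hat\theta^{(n)}_i-\theta_i)_{i\le r}$ converges in distribution to $N(0,\Sigma(\theta))$.*

(b) *Under $P_\theta$, conditionally on $\hat\theta^\infty$, the vector $\tau_n^{-1}(\hat\theta^{(n)}_i-\hat\theta^\infty_i)_{i\le r}$ converges in distribution to $N(0,\Sigma(\hat\theta^\infty))$.*

The proof is given in Appendix D.

**Remark 1.** On the event $\sum_ja_{1j}^2=\infty$, conditional independence of the edges is a consequence of sufficiency. On this event, any limit theorem for $P_\theta$ applies to an arbitrary degree sufficient law, conditionally on $\hat\theta^\infty=\theta$.

**Remark 2.** By (1), the weights outside a finite subgraph determine the degrees inside it. Hence the edges are dependent under $Q_\theta$ when $I(\theta)<\infty$. This resembles the rigidity of point processes (Ghosh and Peres, 2017).

**Remark 3.** If $I(\theta)<\infty$, then by Kakutani's theorem $P_\theta$ is equivalent to the law obtained by increasing one coordinate $\theta_i$. No estimator of $\theta_i$ is consistent at both points. So the MLE is consistent exactly where consistent estimation is possible.

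## 3 An example

Take $\theta_j=j^\rho$ with $\rho\ge0$. The condition of Hillar and Wibisono (2013) for uniform consistency is $\rho<1/4$, and that of Yan, Zhao and Qin (2015) for asymptotic normality is $\rho<1/16$. By Theorems 1 and 2, each coordinate of the MLE converges almost surely for every $\rho$, and the limit is $\theta$ if and only if $\rho\le1/2$.

For $\rho>1/2$ the limit is random and $\tau_n^2\sim n^{1-2\rho}/(2\rho-1)$. The MLE approaches its limit at the rate $n^{\rho-1/2}$. When $\rho>1$ it therefore stabilizes faster than in the classical case, but at a wrong value. Stability of the estimates as vertices are added is not evidence of their accuracy.

## 4 Summary and discussion

We have described all projective models with continuous weights in which the degree sequence is sufficient. Their extreme points are indexed by the parameters of the maximum entropy model, and the MLE recovers the index in every case. Neither independence nor diverging information is needed for the MLE to converge. Diverging information is what makes the extreme law a product measure.

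The proofs use the log-concavity of volume, and they do not cover discrete weights. Theorems 1 and 2 have no growth conditions. Theorem 3 assumes polynomial growth, and we have not determined the fluctuations for other sequences with finite information.

## Appendix A

This appendix contains estimates valid for every degree sequence. The constants $C,c>0$ are absolute unless stated otherwise, and $x\asymp y$ means $cy\le x\le Cy$.

We use standard facts about a log-concave variable $X$ with mean $m$ and standard deviation $s$ (Lovász and Vempala, 2007). Its density is at most $Cs^{-1}e^{-c|x-m|/s}$, and $s\le C\,\mathbb E|X-m|$. Hence $\|X-m\|_{L^p}\le C_ps$. If $X\ge0$, then $s\le Cm$ and $\mathbb P(X<\kappa m)\le C\kappa$. Linear functions of $\mathbf a$ are log-concave under $U_{\mathbf d}$.

Fix $\mathbf d\in\mathcal D_n$ with $d_1\ge\dots\ge d_n$, and let $\mathbf a\sim U_{\mathbf d}$. The volume $F(\mathbf d)$ of the polytope is symmetric in $\mathbf d$, and it is log-concave by the Brunn–Minkowski inequality. Let $\eta$ be a supergradient of $\log F$ at $\mathbf d$, averaged over the permutations that fix $\mathbf d$. Comparing $\mathbf d$ with its transpositions gives $\eta_1\le\dots\le\eta_n$. Since $F$ is nondecreasing in the direction $\mathbf x_e$, we have $\eta_e\ge0$. For $\mathbf y\ge0$,
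$$\mathbb P(\mathbf a\ge\mathbf y)=F\Big(\mathbf d-\sum y_e\mathbf x_e\Big)\Big/F(\mathbf d)\le\exp\Big(-\sum\eta_ey_e\Big).\tag{2}$$
Put $X_e=\eta_ea_e$, $m_e=\mathbb Ea_e$ and $h_e=1-\eta_em_e\in[0,1]$. By (2), for nonnegative nondecreasing functions $\phi_e$, the expectation $\mathbb E\prod\phi_e(X_e)$ is at most its value for independent standard exponential variables.

**Lemma 1.** (a) *The standard deviation of $\sum g_eX_e$ is at most $C(\|g\|+\sum|g_e|h_e)$.*

(b) *Consider $N$ edges with $\sum h_e\le K\sqrt N$. With probability at least $1-C_KN^{-3}$, at most $N/8$ of them have $X_e<1/32$, and $\sum X_e^4\le25N$.*

*Proof.* (a) We may assume that $g\ge0$ and $\|g\|=1$. The sum $S=\sum g_e(X_e-1)$ satisfies $\mathbb Ee^{S/2}\le e^{1/4}$ and $\mathbb ES=-\sum g_eh_e$. Hence $\mathbb E|S-\mathbb ES|=2\mathbb E(S-\mathbb ES)^+\le C+2\sum g_eh_e$.

(b) Let $\kappa=1/32$ and truncate each $X_e$ at $N^{1/10}$. The proof of Hoeffding's upper tail bound applies to nondecreasing functions of the $X_e$. With the stated probability it gives $\sum X_e^4\le25N$ and $\sum(X_e\vee2\kappa)\le(1+3\kappa^2)N$. By (a) and log-concavity, also $\sum X_e\ge(1-\kappa^2)N$. Subtracting shows that at most $4\kappa N$ of the $X_e$ are below $\kappa$. ∎

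**Lemma 2.** *There is an absolute constant $M_0$ with the following property. Let $M_0\le M\le n$ and $e\subset[M]$. Then $\eta_M>0$, and with $v_M=\sum_{k\le n}\eta_{k\vee M}^{-2}$,*
$$0\le 1/m_e-\eta_e\le C\eta_M/\sqrt M,\tag{3}$$
$$1-C/M-Ct^2/v_M\le e^{t\eta_e}\,\mathbb P(a_e\ge t)\le1\qquad(t\ge0).\tag{4}$$
*Consequently $m_e\ge c/\eta_M$ and $h_e\le C\eta_M^2/(M\eta_e^2)$.*

*Proof.* Let $e=\{i,j\}$ and $\varphi(t)=e^{t\eta_e}\mathbb P(a_e\ge t)$. This function is log-concave and $\varphi\le\varphi(0)=1$, so it is nonincreasing.

A *bridge* is a path $i,k,l,j$. Adding $\lambda$ to $a_{ik}$ and $a_{jl}$ and subtracting it from $a_{kl}$ changes the degrees by $\lambda\mathbf x_e$. Take families of bridges indexed by $p$, with all inner vertices distinct, and step sizes $\lambda_p$. In family $p$, let $n_p^+$ count the bridges that admit this move and $n_p^-$ those that admit its reverse.

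Apply the move on $s_p$ bridges of each family, and put $t=\sum s_p\lambda_p$. There are $\prod\binom{n_p^+}{s_p}$ choices. Each is a translation, and each image has at most $\prod\binom{n_p^-+s_p}{s_p}$ preimages. The reverse moves are counted in the same way. Therefore
$$\frac{F(\mathbf d\pm t\mathbf x_e)}{F(\mathbf d)}\ge\mathbb E\prod_p\binom{n_p^\pm}{s_p}\Big/\binom{n_p^\mp+s_p}{s_p}.$$
Multiply the two inequalities. Use the Cauchy–Schwarz inequality, $F(\mathbf d+t\mathbf x_e)\le e^{t\eta_e}F(\mathbf d)$, and $\binom Ns/\binom{N+s}s\ge1-s^2/N$. For any $N_p>0$ we obtain
$$\varphi\Big(\sum s_p\lambda_p\Big)\ge\mathbb P(n_p^\pm\ge N_p\text{ for all }p)^2\,\Big(1-\sum s_p^2/N_p\Big)_+^2.\tag{5}$$

Let $m_*$ be the least mean of an edge in $[M]$. Take one family of $2N=\lfloor M/8\rfloor$ bridges in $[M]$, with $\lambda=\kappa m_*$ for a small $\kappa$ and $s=\lfloor\sqrt{N/2}\rfloor$. By Markov's inequality the probability in (5) is at least $1/2$. Thus $\varphi(T)\ge1/16$ for some $T\ge c\sqrt M m_*$, and $\varphi(t)\ge e^{-3t/T}$ on $[0,T]$. Integrating $\mathbb P(a_e\ge t)$ over $[0,T]$ gives $1/m_e\le\eta_e+4/T$. For the edge of least mean and $M$ large, this yields $1/m_*\le4\eta_M$. Hence (3) holds.

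Next take $\lfloor M/8\rfloor$ bridges with inner vertices in $(M/2,M)$. By (3) with $|e'|$ in place of $M$, every edge $e'$ inside $(M/2,M]$ has $h_{e'}\le C/\sqrt M$. Apply Lemma 1(b) to each of the three edge sets $\{kl\}$, $\{Mk\}$ and $\{Ml\}$. With probability $1-CM^{-3}$, at most an eighth of the weights in each are below $1/(64\eta_M)$.

For $i<M$, the vector $(a_{ik})_{k\ne i,M}$ stochastically dominates $(a_{Mk})_{k\neq i,M}$. Indeed, condition on the sums $a_{ik}+a_{Mk}$ and on all other weights. Both vectors are then distributed as the same independent uniform variables conditioned on their total, and the totals are $d_i-a_{iM}\ge d_M-a_{iM}$. By Efron (1965), independent log-concave variables conditioned on their total increase stochastically with it. The same holds for $j$. So with probability $1-CM^{-3}$, at least half of the bridges admit both moves with step $1/(64\eta_M)$.

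Use one such family at each scale $M_p=2^pM\le n$, with
$$\lambda_p=\frac1{64\eta_{M_p}},\qquad s_p=\Big\lceil \frac{tM_p\lambda_p}{\sum_qM_q\lambda_q^2}\Big\rceil .$$
Since $\sum M_q\lambda_q^2\ge cv_M$, inequality (5) gives (4). Integrating (4) and using $v_M\ge M/\eta_M^2$ gives the bound on $h_e$. ∎

We next control the inverses of matrices like $V_n$. Given $\sigma_1=\sigma_2=\sigma_3\ge\dots\ge\sigma_n>0$, put $D_j=\sum_{k=1}^n\sigma_{j\vee k}$ and $D=\operatorname{diag}(D_j)$. Then $D_j$ is nonincreasing and $D_j\ge j\sigma_j$. Write $\|u\|_{(s)}=\max_jj^{-s}|u_j|$.

Call nonnegative weights $\xi$ *$K$-regular* if, for all $3\le l\le n$, $i\le l$ and $u$,
$$\sum_{e\subset[l]}\xi_eu_e^2\ge K^{-1}l\sum_{j\le l}u_j^2,\qquad\sum_{k\le l}\xi_{ik}^4\le Kl.$$
Weights $\xi_e\asymp1$ are regular, because $\sum_{e\subset[l]}u_e^2\ge(l-2)\sum_{j\le l}u_j^2$. For regular $\xi$ and $p=1,2$, Hölder's inequality and summation by parts give
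$$\sum_{k<i}\xi_{ik}^pk^s\le Ci^{s+1}\ \ (s>\tfrac p4-1),\qquad\sum_{k>i}\xi_{ik}^pk^s\le Ci^{s+1}\ \ (s<-1),\qquad\sum_k\xi_{ik}^p\sigma_{i\vee k}\le CD_i,\tag{6}$$
with constants depending on $K$ and $s$.

**Lemma 3.** *Let $\xi$ be $K$-regular. There are $\alpha\in(0,1/8]$ and $C,c$, depending only on $K$, such that:*

(a) *If $|\log(\omega_i/\omega_j)|\le\alpha|\log(i/j)|$ for all $i,j$, then $\sum_e\xi_e\sigma_{|e|}u_e(\omega^2u)_e\ge c\sum_j\omega_j^2D_ju_j^2$.*

(b) *The matrix $W=\sum\xi_e\sigma_{|e|}D^{-1/2}\mathbf x_e\mathbf x_e^TD^{-1/2}$ has $\|W^{-1}\|\le C$ and diagonal $\Lambda$ with $\Lambda_i\asymp1$. With $\xi_{ii}=0$,*
$$|(W^{-1}-\Lambda^{-1})_{ij}|\le\frac{C\xi_{ij}}{i\vee j}+\frac C{\sqrt{ij}}\Big(\frac{i\wedge j}{i\vee j}\Big)^\alpha,\tag{7}$$
$$\|W^{-1}u\|_{(s)}\le C\|u\|_{(s)}\qquad\text{for }|s+\tfrac12|\le\alpha/2.\tag{8}$$

*Proof.* (a) Let $\Delta_l=\sigma_l-\sigma_{l+1}$, with $\sigma_{n+1}=0$. Then $\sigma_{|e|}=\sum_{l\ge|e|}\Delta_l$ and $D_j=\sum_{l\ge j}l\Delta_l$. This proves the case $\omega\equiv1$ with $c=1/K$. In general,
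$$u_e(\omega^2u)_e=(\omega u)_e^2+(\omega_i-\omega_j)^2u_iu_j .$$
In the variables $\omega_jD_j^{1/2}u_j$, the second term contributes a quadratic form whose coefficients for $i<j$ are at most
$$\xi_{ij}\,j^{-1}\{(j/i)^\alpha-1\}\le8\alpha\,\xi_{ij}\,j^{-1}(j/i)^{1/8}.$$
By (6) and the Schur test with the vector $(j^{-1/2})$, its norm is at most $C\alpha$. Take $\alpha$ small.

(b) By (a), $\|\omega W^{-1}\omega^{-1}\|\le C$ for $\omega=I$ and for $\omega=\operatorname{diag}(j^{\pm\alpha})$. Write $W=\Lambda+A$, where $0\le A_{ik}\le\xi_{ik}/(i\vee k)$. By (6), $\Lambda_i\le C$ and $\sum_kA_{ik}^2k^{\pm2\alpha}\le Ci^{-1\pm2\alpha}$. Now (7) follows from the Cauchy–Schwarz inequality and
$$W^{-1}=\Lambda^{-1}-\Lambda^{-1}A\Lambda^{-1}+\Lambda^{-1}AW^{-1}A\Lambda^{-1}.\tag{9}$$
Summing (7) with the help of (6) gives (8). ∎

We now compare $\eta$ with the MLE $\theta$ of $\mathbf d$, which is also nondecreasing. Put $b=\theta-\eta$, $\gamma_e=m_e\mu_e$ and $\varepsilon_e=1/m_e-\eta_e$. Then
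$$m_e-\mu_e=\gamma_eb_e-\mu_eh_e=\gamma_e(b_e-\varepsilon_e),\qquad\sum_e(m_e-\mu_e)\mathbf x_e=0.\tag{10}$$
Let $M_*\ge M_0$ be a large absolute constant, and let $n\ge M_*$. Let $J$ be the least integer in $[M_*,n]$ such that $\eta_j\ge-2\eta_1$ and $\theta_j\ge-2\theta_1$ for all $j>J$.

**Lemma 4.** *We have $\eta_J\le3\eta_{M_*}$ and $\theta_J\le3\theta_{M_*}$. For $J\le M\le n$ and $i\le M$, we have $\eta_M\asymp\theta_M$ and*
$$|b_i|\le C\min\big\{\sqrt{M/v_M},\ M^{-1/6}\eta_M\big\},\qquad\Big|\sum_{k\le M}(m_{ik}-\mu_{ik})\Big|\le C\sqrt{Mv_M}.\tag{11}$$

*Proof.* Take $\sigma_j=1/(\eta_{j\vee M}\theta_{j\vee M})$. By Lemma 2, $\gamma_e\ge c\sigma_{|e|}$ for all $e$. For $|e|>M$ we also have $\gamma_e\le4\sigma_{|e|}$ and $h_e\le C/|e|$. Put
$$\omega_j=(1\wedge M/j)^\alpha,\qquad\mathcal E=\sum_j\omega_j^2D_jb_j^2,\qquad R=\max_{j\ge M}\Big(\frac{\eta_j}{\theta_j}+\frac{\theta_j}{\eta_j}\Big).$$
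A single term of $\mathcal E$ gives $\mathcal E\ge M(R-2)$. The Cauchy–Schwarz inequality gives
$$\sum_{k:\,i\vee k>M}\mu_{ik}h_{ik}\le C\{RD_i/(i\vee M)\}^{1/2}.\tag{12}$$

Take the inner product of the last equation in (10) with $\omega^2b$. Since $\omega=1$ on $[M]$, we may lower $\gamma_e$ to $c\sigma_{|e|}$ there and apply Lemma 3(a) with an absolute $K$. Using $\mu_eb_e\le1$ and (12), we get
$$c\,\mathcal E\le\sum_{e\subset[M]}h_e+C\sqrt{R\mathcal E}.$$
The sum is at most $CM$, because $h_e\le C/|e|$ for every edge that avoids vertex 1. As $R\le2+\mathcal E/M$ and $M_*$ is large, it follows that $\mathcal E\le CM$ and $R\le C$. Thus $\eta_M\asymp\theta_M$, $D_M\asymp v_M$, and
$$\sum_{i\le M}b_i^2\le CM/v_M\le C\eta_M^2.\tag{13}$$
Since $\sigma_k/(\omega_k^2D_k)\le1/M$ for $k>M$, we also have $\sum_{k>M}\sigma_k|b_k|\le C\sqrt{v_M}$. So for $i\le M$, (10) and (12) give
$$\Big|\sum_{k\le M}\gamma_{ik}(b_i+b_k-\varepsilon_{ik})+b_i\sum_{k>M}\gamma_{ik}\Big|\le C\sqrt{v_M}.\tag{14}$$
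Inequalities (13) and (14) prove (11), apart from the bound $CM^{-1/6}\eta_M$.

For that bound, let $\varepsilon=C\eta_M/\sqrt M$ be the right side of (3), and let $\lambda_0=C_1M^{-1/6}\eta_M$ with $C_1$ large. By (13), at most $CC_1^{-2}M^{1/3}$ of the $|b_i|$, $i\le M$, exceed $\lambda_0/2$. Hence some interval $(\lambda-\varepsilon,\lambda]\subset[\lambda_0,2\lambda_0]$ contains none of them. Let $S=\{i\le M:|b_i|>\lambda\}$. Multiply the expression inside (14) by the sign of $b_i$ and sum over $S$. Because of the gap, every edge in $[M]$ makes a nonnegative contribution. At each $i\in S$, at least $M/2$ edges contribute $c\sigma_M\lambda_0$ or more. Therefore $c|S|v_M\lambda_0\le C|S|\sqrt{v_M}$. Since $\lambda_0\sqrt{v_M}\ge C_1M^{1/3}$, the set $S$ is empty.

Finally, suppose that $J>M_*$. Minimality gives $\eta_J<2\eta_2$ or $\theta_J<2\theta_2$. By (11), $|b_i|\le\eta_J/10$ for $i\le J$. In either case $\eta_J\le3\eta_2$ and $\theta_J\le3\theta_2$. ∎

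When the degrees are not sorted, we apply these lemmas after sorting. We then write $\theta_{(j)},\eta_{(j)}$ for the sorted values, and call the position of a vertex its *rank*.

## Appendix B

This appendix treats finite information. Call $\theta\in\Theta_n$, $M_*\le n\le\infty$, *$K$-graded* if there is a sequence $\sigma$ as in Lemma 3 with
$$K^{-1}\le\mu_e^2/\sigma_{|e|}\le K,\qquad\sigma_{M_*}\ge K^{-1},\qquad\sum\sigma_j\le K.$$
Any $\theta\in\Theta$ with $I(\theta)<\infty$ is graded once it is sorted. Constants may now depend on $K$, but not on $n$. Write $\xi_e=a_e/\mu_e$ and $\zeta_e=\xi_e-1$.

**Lemma 5.** *Let $\theta\in\Theta_n$ be $K$-graded, $n<\infty$, and let $\mathbf a\sim U_{\mathbf d^{(n)}(\theta)}$.*

(a) *We have $m_e\asymp\mu_e$. For every array $(g_{ik})$ with rows $g_{i\cdot}$ and every $p\ge1$,*
$$\Big\|\sum_{i,k}g_{ik}\zeta_{ik}\Big\|_{L^p}\le C_p\Big\{\|g\|+\sum_i\Big(\frac{\log2i}i\Big)^{1/2}\|g_{i\cdot}\|\Big\},\tag{15}$$
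*where the norms on the right are Euclidean.*

(b) *For each $\epsilon_0>0$ there is $K'=K'(K,\epsilon_0)$ such that $\xi$ is $K'$-regular with probability at least $1-\epsilon_0$.*

*Proof.* (a) We have $\theta_{(j)}^{-2}\asymp\sigma_j$ for $j\ge2$. Indeed, all vertices of $[j]$ have $\theta_i\le C\sigma_j^{-1/2}$, and any $j$ vertices span an edge with $|e|\ge j$. By Lemma 4, $\theta_{(J)}\le C$, so $J\le C$ and $v_J\le C$.

Call the edges among the first $J$ ranks *exceptional*. They have $|e|\le C$, and $m_e\asymp1\asymp\mu_e$ by Lemma 2 and (11). Every other edge has $\eta_e\asymp\theta_e\asymp1/m_e$. For such an edge, Lemma 2 with $M$ the largest of $|e|$ and the ranks of its endpoints gives $h_e\le C/|e|$. Thus $m_e\asymp\mu_e$ and $h_e\le C/|e|$ for all edges.

By (10), $\sum\gamma_eb_e\mathbf x_e=\sum\mu_eh_e\mathbf x_e$. The $i$th coordinate on the right is at most $C(D_i/i)^{1/2}$, so (8) gives $|b_i|\le C(iD_i)^{-1/2}$. Since $\mathbb E\zeta_e=m_eb_e-h_e$ and $\sigma_{i\vee k}/D_k\le1/(i\vee k)$,
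$$\sum_k\{(\mathbb E\zeta_{ik})^2+h_{ik}^2\}\le C\,i^{-1}\log2i.$$
Now (15) follows from Lemma 1(a) and log-concavity. The exceptional edges are bounded in number and contribute at most $C_p\|g\|$.

(b) Apply Lemma 1(b) to the nonexceptional edges from $i$ to $[l]$, for all $l\ge l_0$ and $i\le l$. The total failure probability is at most $C/l_0$. Outside this event, at most $l/7$ of the $\xi_{ik}$, $k\le l$, are below $c$, and the nonexceptional fourth powers sum to at most $Cl$. Each vertex of $[l]$ then lies in at least $cl^2$ triangles whose weights are all at least $c$. On a triangle, $\sum_eu_e^2\ge\sum_ju_j^2$. Summing over these triangles gives the first regularity condition for $l\ge l_0$. The finitely many weights in $[l_0]$ lie in a fixed compact subset of $(0,\infty)$ with high probability, which covers the remaining cases. ∎

Let $\theta\in\Theta$ be graded. We say that a degree sufficient law is *centred at $\theta$* if it satisfies $\mathbb Ea_e\asymp\mu_e$, (15) and (1).

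**Lemma 6.** *Suppose that $\theta^{(n)}\in\Theta_n$ converges coordinatewise to $\theta\in\Theta$ along some sequence of $n$. Suppose also that $\theta^{(n)}_j\ge t_j>0$ for $j_0\le j\le n$, where $\sum t_j^{-2}<\infty$. Relabel the vertices in any way that makes $\theta$ graded. Then a subsequence of $U_{\mathbf d^{(n)}(\theta^{(n)})}$ converges to a law centred at $\theta$.*

*Proof.* Let $l_n\to\infty$ slowly. Order the vertices of the $n$th graph by taking the first $l_n$ in the new labelling and then the rest by increasing $\theta_j^{(n)}$. By convergence and the bounds $t_j$, these vectors are $K$-graded for a single $K$. Lemma 5(a) gives tightness in $(0,\infty)$ for every edge, and its inequalities pass to the limit. In the $n$th graph,
$$\sum_{k\le l}(a_{ik}-\mu_{ik}^{(n)})=-\sum_{k>l}(a_{ik}-\mu_{ik}^{(n)}).$$
By (15) and the bounds $t_j$, the $L^2$ norm of the right side tends to zero as $n\to\infty$ and then $l\to\infty$. This gives (1). ∎

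We now construct the vector field. For a $K$-graded $\theta\in\Theta_n$, put $\mathbf z_e=\mu_eD^{-1/2}\mathbf x_e$, and let $z_{ik}$ be the $i$th coordinate of $\mathbf z_{\{i,k\}}$. Then
$$z_{ik}\le C(i\vee k)^{-1/2},\qquad\sum_kz_{ik}^2\asymp1.\tag{16}$$
Define
$$W=\sum\xi_e\mathbf z_e\mathbf z_e^T,\qquad\bar W=\sum\mathbf z_e\mathbf z_e^T=D^{-1/2}V_nD^{-1/2},\qquad H_e=\xi_e\mathbf z_e^TW^{-1}\mathbf z_e,$$
and let $\Lambda,\bar\Lambda$ be the diagonals of $W,\bar W$. Lemma 3 applies to $\bar W$, and to $W$ whenever $\xi$ is regular.

A *cutoff* is a smooth function $\chi(\mathbf a)\in[0,1]$ that vanishes unless $\xi$ is $K'$-regular and satisfies $\sum_e|a_e\partial_e\chi|\le4$. The logarithm of the least regularity constant is 4-Lipschitz in the supremum norm of $(\log a_e)$. Composing it with a ramp function and mollifying, we obtain from Lemma 5(b) a cutoff with $\mathbb E\chi\ge1-\epsilon_0$ and $K'=K'(K,\epsilon_0)$. One such function serves for all $\theta'$ with $\theta'_e/\theta_e\in[1/2,2]$.

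**Lemma 7.** *Given $\mathbf r\in\mathbb R^n$ and numbers $g_e$, put $\boldsymbol\delta=D^{1/2}\mathbf r$ and*
$$\tilde u=W^{-1}\Big(\mathbf r-\sum\xi_eg_e\mathbf z_e\Big),\qquad\tilde w_e=g_e+\mathbf z_e^T\tilde u,\qquad X=\sum_ea_e\tilde w_e\,\partial_e.$$
*On the polytope with degrees $\mathbf d=\mathbf d^{(n)}(\theta)$,*
$$\operatorname{div}X=\theta^T\boldsymbol\delta-\sum g_e\zeta_e-Y,\qquad Y=\sum\tilde w_eH_e.\tag{17}$$
*If $\phi$ is a cutoff times a smooth function on $\mathbb R^{\binom n2}$, and $\int_{\mathbf d}$ denotes integration over the polytope, then*
$$\frac d{dt}\Big|_{t=0}\int_{\mathbf d+t\boldsymbol\delta}\phi=\int_{\mathbf d}(X\phi+\phi\operatorname{div}X).\tag{18}$$

*Proof.* By construction, $\sum a_e\tilde w_e\mathbf x_e=\boldsymbol\delta$ at every $\mathbf a$. So the flow of $X$ translates the degrees by $t\boldsymbol\delta$, and its Jacobian between polytopes equals its full Jacobian. In the coordinates $\log a_e$, its velocity $\tilde w$ is bounded within distance 1 of the support of the cutoff. The flow therefore stays in the open orthant, and a change of variables gives (18).

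Differentiation gives $a_e\partial_e\tilde w_e=-H_e\tilde w_e$, so $\operatorname{div}X=\sum\tilde w_e-Y$. On the polytope we have $\sum\zeta_e\mathbf z_e=0$. Hence $\sum\tilde w_e=\sum\xi_e\tilde w_e-\sum g_e\zeta_e$. Finally, $\sum\xi_e\tilde w_e=\sum\theta_ea_e\tilde w_e=\theta^T\boldsymbol\delta$. ∎

**Proposition 1.** *Let $P$ be centred at $\theta$. Let $f$ be a smooth compactly supported function of finitely many weights, with $0\le f\le1$. Then, in $P$-probability,*
$$\max_{e\subset[n]}|\hat\theta^{(n)}_e/\theta_e-1|\to0,\qquad U_{\mathbf d^{(n)}}f-U_{\mathbf d^{(n)}(\theta)}f\to0.$$

*Proof.* Fix $\epsilon_0<1/2$ and a cutoff $\chi$ as above. Let $\alpha$ be small enough for Lemma 3 to apply to $\bar W$, and to $W$ where $\chi>0$, for all $\theta'$ with $\theta'_e/\theta_e\in[1/2,2]$. Put $\beta=\alpha/4$. Constants may depend on $\epsilon_0$. Let
$$\boldsymbol\delta=\mathbf d^{(n)}-\mathbf d^{(n)}(\theta),\qquad\mathbf r=D^{-1/2}\boldsymbol\delta,\qquad\epsilon=\|\bar W^{-1}\mathbf r\|_{(\beta)}.$$

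*Step 1: $\epsilon\to0$ in probability.* We have $(\bar W^{-1}\mathbf r)_i=\sum_{j,k}\bar W^{-1}_{ij}z_{jk}\zeta_{jk}$. By (7) and (15), this is bounded in every $L^p$, uniformly in $i$ and $n$. Because of the factor $i^{-\beta}$ in the norm, it suffices to consider a fixed $i$. By the same bounds, the terms with $j>l$ are uniformly small for large $l$. For each fixed $j$, $r_j\to0$ by (1).

*Step 2: the path of parameters.* From now on regard $\boldsymbol\delta$ as fixed, with $\epsilon$ small. Let $\theta(t)$ be the MLE of $\mathbf d_t=\mathbf d^{(n)}(\theta)+t\boldsymbol\delta$ for $0\le t\le1$. Define $\bar W_t$ from $\theta(t)$ with the same $D$. Then $D^{1/2}\theta'(t)=-u(t)$, where $u(t)=\bar W_t^{-1}\mathbf r$. As long as $\|u\|_{(\beta)}\le2\epsilon$, (16) gives
$$|\theta_e(t)/\theta_e-1|\le C\epsilon|e|^{\beta-1/2}.\tag{19}$$
The $i$th coordinate of $(\bar W_t-\bar W_0)u(0)$ is then at most
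$$C\epsilon^2\sum_k(i\vee k)^{2\beta-3/2}\le C\epsilon^2i^{2\beta-1/2}$$
in absolute value. By (8), $\|u(t)-u(0)\|_{(2\beta-1/2)}\le C\epsilon^2$. By continuity, $\|u(t)\|_{(\beta)}\le2\epsilon$ and (19) hold on all of $[0,1]$. This proves the first assertion. It also shows that the $\theta(t)$ are uniformly graded.

*Step 3: the divergence is nearly constant.* Fix $t$. Let $\mathbf a\sim U_{\mathbf d_t}$, form all quantities from $\theta(t)$, and apply Lemma 7 with $g=0$. Write $x_i\prec y_i$ if $1_{\chi>0}\max_i|x_i|/y_i$ is bounded in every $L^p$, and use the same notation for scalars. Inequality (15) has two consequences. First, by a union bound,
$$\sum_kg_{ik}\zeta_{ik}\prec i^\beta\|g_{i\cdot}\|.\tag{20}$$
Second,
$$\sum_{i,k}g_{ik}\zeta_{ik}\prec\epsilon\qquad\text{if }\|g_{i\cdot}\|\le C\epsilon\,i^{\beta-1}\text{ for all }i.\tag{21}$$

Put $\Delta=W-\bar W$, $w_e=\mathbf z_e^Tu$ and $u'=\tilde u-u=-W^{-1}\Delta u$. The $w_e$ are nonrandom, and $|w_e|\le C\epsilon|e|^{\beta-1/2}$. The coefficients of $(\Delta u)_i=\sum_kz_{ik}w_{ik}\zeta_{ik}$ have norm at most $C\epsilon i^{\beta-1/2}$. By (20) and (8),
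$$u_i'\prec\epsilon\,i^{2\beta-1/2},\qquad\tilde w_e\prec\epsilon|e|^{\beta-1/2}.\tag{22}$$
By (7),
$$H_{ik}=\xi_{ik}\Big(\frac{z_{ik}^2}{\Lambda_i}+\frac{z_{ki}^2}{\Lambda_k}\Big)+O\Big\{\xi_{ik}(1+\xi_{ik})\Big(\frac{z_{ik}^2}i+\frac{z_{ki}^2}k\Big)\Big\}.$$
By (6) and (22), the remainder contributes $\prec\epsilon\sum_ii^{\beta-3/2}$ to $Y$. The main term contributes $Y_1+\Gamma^Tu'$, where
$$Y_1=\sum_i\frac1{\Lambda_i}\sum_k\xi_{ik}z_{ik}^2w_{ik},\qquad\Gamma_i=\sum_k\xi_{ik}z_{ik}\Big(\frac{z_{ik}^2}{\Lambda_i}+\frac{z_{ki}^2}{\Lambda_k}\Big).$$
Note that $\Lambda_i-\bar\Lambda_i=\sum_kz_{ik}^2\zeta_{ik}\prec i^{\beta-1/2}$.

To treat $Y_1$, put $\bar w_i=\sum_kz_{ik}^2w_{ik}/\bar\Lambda_i$ and $L_i=\sum_kz_{ik}^2(w_{ik}-\bar w_i)\zeta_{ik}$. Then $Y_1=\sum\bar w_i+\sum L_i/\Lambda_i$. The coefficients of $L_i$ have norm at most $C\epsilon i^{\beta-1}$. By (20), replacing $\Lambda_i$ by $\bar\Lambda_i$ causes an error $\prec\epsilon\sum i^{3\beta-3/2}$. By (21), $\sum L_i/\bar\Lambda_i\prec\epsilon$.

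To treat $\Gamma^Tu'$, let $\bar\Gamma$ be the value of $\Gamma$ at $\xi\equiv1$. By (6), (16) and (20), $\bar\Gamma_i\le Ci^{-1/2}$ and $\Gamma_i-\bar\Gamma_i\prec i^{\beta-1}$. Hence $(\Gamma-\bar\Gamma)^Tu'\prec\epsilon$. Let $y=\bar W^{-1}\bar\Gamma$, so that $|y_i|\le Ci^{-1/2}$ by (8). Since $\bar Wu'=-\Delta u-\Delta u'$,
$$\bar\Gamma^Tu'=-y^T\Delta u-(\Delta y)^Tu'.$$
The first term is $\prec\epsilon$ by (21). The coefficients of $(\Delta y)_i$ have squared norm at most
$$C\sum_k(i\vee k)^{-2}(i^{-1}+k^{-1})\le Ci^{-2}\log2i.$$
So $(\Delta y)_i\prec i^{2\beta-1}$, and the second term is $\prec\epsilon\sum i^{4\beta-3/2}$. All these series converge because $\beta\le1/32$. We have shown that
$$Y-\sum_i\bar w_i\prec\epsilon.\tag{23}$$

*Step 4.* Let $R(t)=U_{\mathbf d_t}(\chi f)/U_{\mathbf d_t}\chi$, and differentiate using (18). Nonrandom terms of the divergence cancel in the ratio. By (17), (22) and (23),
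$$|R'(t)|\le2\,\mathbb E\Big\{|X\chi|+\chi|Xf|+\chi\Big|Y-\sum\bar w_i\Big|\Big\}\le C\epsilon.$$
Since $|R(t)-U_{\mathbf d_t}f|\le\epsilon_0$, we get $|U_{\mathbf d_1}f-U_{\mathbf d_0}f|\le2\epsilon_0+C\epsilon$. Let $n\to\infty$ and then $\epsilon_0\to0$. ∎

## Appendix C

Let $\mathcal F_n$ be generated by $\mathbf d^{(n)}$ and the weights of the edges not contained in $[n]$. These $\sigma$-fields decrease. We use the following general theorem (Dynkin, 1978; Diaconis and Freedman, 1984). Under a degree sufficient law $P$, the laws $U_{\mathbf d^{(n)}}$ converge weakly, almost surely, to an extreme law. This limit is the conditional law of the graph given $\bigcap\mathcal F_n$. The law $P$ is extreme if and only if the limit is almost surely $P$.

It follows from Proposition 1 that a law centred at $\theta$ is extreme and equals $\lim U_{\mathbf d^{(n)}(\theta)}$ in the graded labelling. So at most one law is centred at $\theta$. Conversely, suppose that one law is centred at $\theta$ and at $\theta'$, in every labelling that grades the sequence concerned. Then $\theta_e\asymp\theta'_e$, so one labelling grades both. The first assertion of Proposition 1 now gives $\theta=\theta'$.

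**Lemma 8.** *Let $\mathbf d_n\in\mathcal D_n$ have MLE $\theta^{(n)}$ and supergradient $\eta^{(n)}$, along some sequence of $n$.*

(a) *The sequence $\theta^{(n)}$ is coordinatewise bounded if and only if $\eta^{(n)}$ is.*

(b) *Suppose that $\theta^{(n)}\to\theta$ coordinatewise and $\sum(1+|\theta_j|)^{-2}=\infty$. Then $U_{\mathbf d_n}(a_e\ge t)\to e^{-t\theta_e}$. If moreover $\theta\in\Theta$, then $U_{\mathbf d_n}\to P_\theta$.*

*Proof.* Fix an edge $e$ and an integer $l$. Let $M$ be the largest of $J$, $l$ and the ranks of the endpoints of $e$. If either sequence is coordinatewise bounded, then Lemma 4 shows that $\eta_{(M)}\asymp\theta_{(M)}$ is bounded. Part (a) follows from (11).

In (b), Fatou's lemma gives $v_M\to\infty$. The minimum in (11) then tends to zero: use its first term if $M\le\sqrt{v_M}$ and its second otherwise. So $\eta_e^{(n)}\to\theta_e$. Letting $n\to\infty$ and then $l\to\infty$ in (4) gives the marginal limits. For $\mathbf y$ supported on $q$ edges, log-concavity gives
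$$\mathbb P(\mathbf a\ge\mathbf y)\ge\prod_e\mathbb P(a_e\ge qy_e)^{1/q}.$$
Together with (2), this gives the joint limit. ∎

*Proof of Theorems 1 and 2.* *Existence of $Q_\theta$.* If $I(\theta)=\infty$, Lemma 8 gives $Q_\theta=P_\theta$. If $I(\theta)<\infty$, apply Lemma 6 to the restrictions of $\theta$. Every subsequence of $U_{\mathbf d^{(n)}(\theta)}$ has a further subsequence converging to the unique law centred at $\theta$. So $Q_\theta$ exists, is extreme, and satisfies (1).

*Every extreme law is some $Q_\theta$.* Let $P$ be extreme, and fix a realization with $U_{\mathbf d^{(n)}}\to P$. By log-concavity, the means $m_e^{(n)}$ converge to $\mathbb Ea_e\in(0,\infty)$, and $\mathbb Ea_e^2\le C(\mathbb Ea_e)^2$. Since $0\le\eta_e^{(n)}\le1/m_e^{(n)}$, the sequence $\eta^{(n)}$ is coordinatewise bounded. By Lemma 8(a), so is $\hat\theta^{(n)}$. Let $\theta$ be any limit point.

If $\sum(1+|\theta_j|)^{-2}=\infty$, Lemma 8(b) gives $P(a_e\ge t)=e^{-t\theta_e}$. Hence $\theta\in\Theta$, $P=P_\theta$, and $\sum_j(\mathbb Ea_{1j})^2=\infty$. If the sum is finite, then $\theta_j\to\infty$. Each sufficiently large $j$ then eventually has rank above $J$ along the subsequence. This gives $\mathbb Ea_{1j}\le C/\theta_j$, so $\sum_j(\mathbb Ea_{1j})^2<\infty$. Thus $P$ determines which case occurs. In the first case it also determines $\theta$, so the MLE converges.

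Consider the second case. We have $m_{1j}^{(n)}=\mathbb E(a_{1j}\mid\mathcal F_n)$ for $n\ge j$. By Doob's inequality, $m_j^*=\sup_nm_{1j}^{(n)}$ is almost surely square summable. Lemmas 2 and 4 give
$$c/m_j^*\le\max\{\hat\theta^{(n)}_{(J)},\ \hat\theta^{(n)}_1,\ \hat\theta^{(n)}_j\}.$$
The first two entries are bounded in $n$. Hence $\hat\theta_j^{(n)}\ge c/m_j^*$ for $j_0\le j\le n$.

For a fixed edge $e$, let $M$ be the largest of $J$ and the ranks of its endpoints. Since $\hat\theta^{(n)}_{(M)}$ is bounded, the first $M$ ranks lie in a fixed finite set of vertices. Also $\eta_{(M)}\ge c/m_e^{(n)}$, so $v_M$ is bounded. By the second inequality in (11), $1/\hat\theta_e^{(n)}$ is bounded. Therefore $\theta\in\Theta$. By Lemma 6, $P$ is centred at $\theta$, and so $P=Q_\theta$. A law has only one centre, so the MLE converges almost surely to this nonrandom $\theta$. In particular, $\hat\theta^\infty=\theta$ under $Q_\theta$ whenever $I(\theta)<\infty$.

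Theorem 1(a) now follows from the decomposition into extreme laws.

*The remaining assertions.* Under $Q_\theta$, and also under $P_\theta$, the series $\sum_ja_{1j}^2$ is almost surely finite if $I(\theta)<\infty$ and almost surely infinite otherwise. This proves Theorem 2(c).

If $I(\theta)=\infty$, it follows that $P_\theta=\int P_\vartheta\,\pi(d\vartheta)$, where $\pi$ is the law of $\hat\theta^\infty$. Thus $e^{-t\theta_e}=\int e^{-t\vartheta_e}\pi(d\vartheta)$ for all $t$, which forces $\pi$ to be the point mass at $\theta$. So $P_\theta$ is extreme. This completes Theorems 1(b) and 2(a).

If $I(\theta)<\infty$ and $\hat\theta^\infty$ had an atom at $\vartheta$ under $P_\theta$, then $I(\vartheta)<\infty$ and $Q_\vartheta\ll P_\theta$. This is impossible, since by (1) the weight $a_{12}$ is a function of the other weights under $Q_\vartheta$. ∎

## Appendix D

Under the assumptions of Theorem 3, $\theta$ is graded with $\sigma_j=(j\vee3)^{-2\rho}$. We have $D_j\asymp j^{1-2\rho}$ and $\tau_n\asymp n^{1/2-\rho}$. We first sharpen (7).

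**Lemma 9.** *For each $0<\kappa<\rho$,*
$$|(\bar W^{-1}-\bar\Lambda^{-1})_{ij}|\le\frac{C_\kappa}{\sqrt{ij}}\Big(\frac{i\wedge j}{i\vee j}\Big)^\kappa.$$

*Proof.* For $e=\{i,j\}$ we have the identity
$$\mu_e^2\,u_e(\theta^2u)_e=\mu_e^2(\theta_iu_i-\theta_ju_j)^2+u_iu_j.$$
With $T=\operatorname{diag}\{(1+\theta_j^2)^{1/2}\}$, it gives $u^TT^2V_nu\ge-\frac12\|u\|^2$. Hence $y^TT\bar WT^{-1}y\ge-C\sum y_j^2/j$.

The function $s\mapsto\operatorname{Re}\,y^TT^s\bar WT^{-s}y$ is bounded and harmonic on the strip $0\le\operatorname{Re}s\le1$. Imaginary powers of $T$ are diagonal and unitary. So the function is at least $c\|y\|^2$ on the left boundary and at least $-C\sum y_j^2/j$ on the right. At $s=\kappa/\rho$ it is therefore at least $c'\|y\|^2-C\sum_{j\le j_0}y_j^2$ for some $c'>0$ and $j_0$.

Take $y=T^s\bar W^{-1}x$ and use $\|\bar W^{-1}x\|\le C\|T^sx\|$. This gives $\|T^s\bar W^{-1}T^{-s}\|\le C$, and transposition gives the same bound for $-s$. The off-diagonal entries of $\bar W$ are at most $C(ij)^{-1/2}\{(i\wedge j)/(i\vee j)\}^\rho$. The lemma now follows from (9), as in Lemma 3. ∎

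*Proof of Theorem 3.* By Lemma 9, $\bar W$ and $\bar W^{-1}$ are bounded in $\|\cdot\|_{(s)}$ for $|s+1/2|<\rho$. Also, for fixed $i$ and $\epsilon>0$,
$$|(V_n^{-1})_{ij}|\le Cj^{\epsilon-1}.\tag{24}$$
For a fixed finitely supported $x\ne0$, the quantity $x^TV_n^{-1}x=\sup_u(2x^Tu-u^TV_nu)$ decreases in $n$. Its limit is positive because $x^TV_nx$ is bounded. So the entries of $V_n^{-1}$ converge. By (24), $\Sigma(\theta)$ exists and is positive definite.

*Linearization.* Work under $Q_\theta$, with $\boldsymbol\delta$ and $\mathbf r$ as in Proposition 1. Put $u=D^{1/2}(\hat\theta^{(n)}-\theta)$ and $w_e=\mathbf z_e^Tu$. The likelihood equations read
$$\bar Wu=-\mathbf r+\sum_e\mathbf z_e\frac{w_e^2}{1+w_e}.\tag{25}$$
By (1), $\delta_j=-\sum_{k>n}\mu_{jk}\zeta_{jk}$. So (15) gives $\|r_j\|_{L^p}\le C_p(j/n)^{\rho-1/2}$. With $t=\frac34(\rho-\frac12)$ and $\epsilon$ small, it follows that $\|\mathbf r\|_{(t+\epsilon)}=O_p(n^{-t})$.

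By Proposition 1, $\max|w_e|=o_p(1)$. The last term of (25) is bounded coordinatewise by $o_p(1)\bar W|u|$. Therefore $\|u\|_{(t+\epsilon)}=O_p(n^{-t})$, and $|w_e|\le O_p(n^{-t})|e|^{t+\epsilon-1/2}$. By (24) and (25),
$$\hat\theta_i^{(n)}-\theta_i+\sum_j(V_n^{-1})_{ij}\delta_j=O_p\Big(n^{-2t}\sum_{k\le n}k^{2t+3\epsilon-\rho-1}\Big)=o_p(\tau_n).$$
By (15) and (24), the terms with $j>l$ in the sum on the left have total $L^2$ norm at most $C\tau_nl^{-1/4}$. For (a), it remains to show that $(\delta_j/\tau_n)_{j\le l}$ is asymptotically standard normal for each fixed $l$.

*Normality.* Fix $\lambda\in\mathbb R^l$. Put $g_e=\lambda_j\mu_e/\tau_n$ for $e=\{j,k\}$ with $j\le l$ and $n<k\le n^2$, and $g_e=0$ otherwise. Let $S=\sum g_e\zeta_e$. By (15), $S$ is bounded in $L^2$ and $S+\sum\lambda_j\delta_j/\tau_n\to0$ in $L^2$. Also $\max|g_e|\le Cn^{-1/2}$ and $\|g\|\to\|\lambda\|$.

Work under $U_{\mathbf d^{(N)}(\theta)}$ with $N\ge n^2$; the following estimates are uniform in $N$. Apply Lemma 7 with this $g$ and $\mathbf r=0$, and put $q=\sum\xi_eg_e\mathbf z_e$. We have $\|q_j\|_{L^2}\le C\tau_n$ for $j\le l$ and $\|q_k\|_{L^2}\le Ck^{-\rho-1/2}/\tau_n$ for $k>n$. The other coordinates vanish. Hence $\mathbb E\|q\|^2\to0$ and $\mathbb E\sum_jj^{-1/2}|q_j|\to0$.

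On the support of a cutoff $\chi$, we have $H_e\le C\xi_e/|e|$. By (6) and (8), $\|W^{-1}\sum H_e\mathbf z_e\|_{(-1/2)}\le C$ there. Therefore, in $L^1$ on this support,
$$\max|\tilde w_e|\to0,\qquad Y=\sum g_eH_e-q^TW^{-1}\sum H_e\mathbf z_e\to0,\qquad XS=\sum\xi_eg_e^2-q^TW^{-1}q\to\|\lambda\|^2,$$
where the last limit uses (15). Let $\psi$ be smooth, with $\psi$ and $\psi'$ bounded. Equations (17) and (18) with $\phi=\chi\psi(S)$ give
$$\mathbb E\big[\chi\{\|\lambda\|^2\psi'(S)-S\psi(S)\}\big]\to0.$$
Removing $\chi$ changes the left side by at most $C\epsilon_0^{1/2}$, with $C$ independent of $\epsilon_0$. Let $N\to\infty$, then $n\to\infty$, and then $\epsilon_0\to0$. By Stein's characterization of the normal law, $S$ converges to $N(0,\|\lambda\|^2)$ under $Q_\theta$. This proves (a).

*Part (b).* Work under $P_\theta$ and let $\vartheta=\hat\theta^\infty$. Then $I(\vartheta)<\infty$ almost surely, and the conditional law of the graph is $Q_\vartheta$. For a single row, (15) holds in any labelling. The Borel–Cantelli lemma, applied under $Q_\vartheta$ and under $P_\theta$ respectively, gives almost surely
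$$j^{-1/2}\sum_{k\le\sqrt j}(\vartheta_j+\vartheta_k)a_{jk}\to1,\qquad j^{-1/2}\,\theta_j\sum_{k\le\sqrt j}a_{jk}\to1.$$
Since $\vartheta$ is bounded below, $\limsup\vartheta_j/\theta_j\le1$. Then $\max_{k\le\sqrt j}|\vartheta_k|=o(\theta_j)$, and so $\vartheta_j/\theta_j\to1$. Thus (a) applies to $\vartheta$, with an asymptotically equal $\tau_n$. ∎
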